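\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dR}{\mathrm d_{\mathcal R}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\X}{\bm X}
\newcommand{\M}{\bm M}
\newcommand{\Z}{\bm Z}

\title{Berry--Esseen bounds over rectangles for maxima of dependent high-dimensional vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent Keywords: multivariate extremes; max-stable distributions; high dimension; generator approach; $\beta$-mixing

\begin{abstract}
We compare the coordinatewise maximum of $n$ terms of a stationary sequence in $\R_+^d$ with a max-stable vector, uniformly over rectangles. The bound is the sum of a $\beta$-mixing term, a tail error involving one short block of observations, and a term that is polylogarithmic in $d$. Extremes may cluster. For functions of a stationary $\beta$-mixing Markov chain, we construct a max-infinitely divisible approximation that needs no tail assumption. For $m$-block factors in dimension $d\ge2$, the worst-case error of the best such approximation has order $\min(1,\log^2d/n)$ if $m=1$. It has order
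\[
\frac mn\,\log^2 d\,\Big(1+\frac{\log d}{\log n}\Big)
\]
if $2\le m\le\sqrt n$ and $\log^4(ed)\le n/m$. We give applications to positive stable moving averages and to cover times.
\end{abstract}

\noindent Math Subject Classification: 60G70, 60F05, 60E07
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Max-stable laws are to coordinatewise maxima what stable laws are to sums. For sums, the Gaussian approximation remains accurate over rectangles even when the dimension is exponential in a power of the sample size \cite{CCK,CCKK}. The same question is natural for maxima, which are often recorded at many more sites than there are observations in a block.

Costac\`eque and Decreusefond \cite{CD} developed Stein's method for max-stable vectors in order to obtain uniform rates in limit theorems for multivariate extremes. They compared two max-stable laws and estimated the truncation error of the de Haan--LePage series. Hashorva \cite{Ha} later refined the comparison. Neither paper treats the maximum
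\[
\M_n=\X_1\oplus\dots\oplus\X_n
\]
of a sample. For independent vectors in fixed dimension, rates and total variation results are given in \cite{OR,Fe,FPR}. For stationary sequences, the limit theory goes back to \cite{Hs}, and there are error bounds for exceedance processes \cite{BNX} and for the hitting time of one rare set \cite{AS}.

These methods do not reach rectangles in high dimension. The event $\{\M_n\le\bm z\}$ concerns the scalar sequence $\max_jX_i^j/z^j$, so a Kolmogorov bound is a family of one-dimensional statements. Passing from it to an event such as ``every site is flooded at least once'' costs a factor $2^d$ by inclusion--exclusion. A point process approximation needs the union of the $d$ exceedance events to be rare, and this can fail as soon as $d$ is of order $n$.

We prove three results on the distance $\dR$ over rectangles. Put $L=\log(ed)$, let $\beta(m)$ be the mixing coefficient at lag $m$, and let $r$ be a block length of order $m(1+L/\log(n/m))$. First, for every stationary sequence and every max-stable vector $\Z$ with Fr\'echet margins of a common index, Theorem \ref{main} gives
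\[
\dR(\M_n,\Z)\le C\Big(\delta+\frac rnL^2+\frac nm\beta(m)\Big).
\]
Here $C$ is absolute, and $\delta$ compares the exponent measure of $\Z$ with the tail of $2r$ consecutive observations. No anti-clustering condition is imposed. Second, if the sequence is a function of a stationary Markov chain and $\beta$ refers to the chain, then Theorem \ref{loop} constructs a max-infinitely divisible $\Z$ for which the bound holds without $\delta$. Third, the resulting rate is optimal for independent vectors in every dimension $d\ge2$, where one can take $r=1$. It is also optimal for $m$-block factors when $2\le m\le\sqrt n$ and $L^4\le n/m$ (Corollary \ref{sharp}). In that range, dependence between neighbouring observations alone costs a factor $1+\log d/\log n$. To our knowledge, no bound polylogarithmic in $d$ was previously available for this problem, even under independence.

The proof is a Lindeberg interpolation along the jump part of the generator of \cite{CD}. Its main ingredient is a bound on second differences of covering indicators under dependence, obtained by exploring the sample until the set of uncovered coordinates stops shrinking quickly. Several other ideas are borrowed. Counting clusters by a difference of two block probabilities is due to O'Brien \cite{OB} and Segers \cite{Se}. Under independence, the role of $\log d$ is related to Boppana's sensitivity bound \cite{Bo}. The threshold events in our lower bound are variants of Talagrand's random formula \cite{Ta,OW}. The approximation for Markov chains is a form of the Poisson clumping heuristic \cite{Al}, with Markov loops \cite{LJ} as clumps.

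Section 2 fixes the notation and Section 3 proves the difference estimates. Section 4 contains the approximation theorems and the lower bounds, and Section 5 the applications.

\section{Notations and preliminaries}

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\bm x\oplus\bm y$ for the coordinatewise maximum and keep $L=\log(ed)$, so that $d+1\le e^L$.

An \emph{exponent measure} is a measure $\mu$ on $\R_+^d\setminus\{\bm0\}$ that is finite outside every neighbourhood of the origin. Let $\Z_\mu$ be the maximum of $\bm0$ and the points of a Poisson process with intensity $\mu$. This vector is max-infinitely divisible. It is max-stable when $\mu$ is \emph{homogeneous}, that is, $\mu(sB)=s^{-\alpha}\mu(B)$ for some $\alpha>0$ and all $s>0$. We use the Mecke formula \cite[Chapter 4]{LP}. We also use that max-infinitely divisible vectors are associated: increasing events are non-negatively correlated \cite[Proposition 5.29]{Re}.

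Let $\dR(\X,\X')$ be the supremum of $|\P(\X\in B)-\P(\X'\in B)|$ over all products $B$ of intervals. Given $\bm a,\bm b\in(0,\infty)^d$, define the \emph{exceedance sets}
\[
A_0=\{\bm y\nleq\bm b\},\qquad A_j=\{y^j>a^j\},\quad 1\le j\le d.
\]
A maximum belongs to $A_j$ if and only if one of its terms does. For $V\subseteq\{0,\dots,d\}$ put
\[
A_V=\bigcap_{j\in V}A_j,\qquad \lambda_j=\mu(A_j),\qquad \lambda_V=\max_{j\in V}\lambda_j,\qquad\lambda_\emptyset=0.
\]
On $\R_+^d$, the indicator of a rectangle is a pointwise limit of indicators of sets $A_J\setminus A_{J\cup\{0\}}$. Hence, for non-negative vectors,
\begin{equation}\label{reduce}
\dR(\X,\X')\le2\sup_{\bm a,\bm b,\Omega}|\P(\X\in A_\Omega)-\P(\X'\in A_\Omega)|.
\end{equation}

The semigroup $Q_sh(\bm x)=\E h(\bm x\oplus\Z_{s\mu})$ has generator $\mathbf Dh(\bm x)=\int(h(\bm x\oplus\bm y)-h(\bm x))\,d\mu(\bm y)$, which is the jump part of the Stein operator in \cite{CD}. For $h=\ind_{A_\Omega}$ and $\bm x\notin A_\Omega$, we have $\mathbf Dh(\bm x)=\mu(A_V)$ with $V=\{j\in\Omega:\bm x\notin A_j\}$. We need the following quantitative version.

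\begin{lemma}\label{poisson}
For $V\ne\emptyset$ and $s>0$, we have $|\P(\Z_{s\mu}\in A_V)-s\mu(A_V)|\le(s\lambda_V)^2$.
\end{lemma}

\begin{proof}
Some Poisson point lies in $A_V$ with probability $1-e^{-s\mu(A_V)}$, which gives the lower bound. Fix $j_0\in V$. If $\Z_{s\mu}\in A_V$ but no point lies in $A_V$, then there is a point $\bm y\in A_{j_0}\setminus A_V$ and another point in $A_{j(\bm y)}$, where $j(\bm y)$ is the first $j\in V$ with $\bm y\notin A_j$. The mean number of such pairs is at most $(s\lambda_V)^2$.
\end{proof}

For random elements $\xi,\xi'$, let $\beta(\xi,\xi')$ be the total variation distance between their joint law and the product of their laws. Making them independent changes the mean of a $[0,1]$-valued function by at most $\beta(\xi,\xi')$. For a stationary sequence $(\X_i)$, put $\beta(m)=\beta((\X_i)_{i\le0},(\X_i)_{i\ge m})$. By induction, the joint law of $u$ stretches of the sequence at mutual distance at least $m$ is within $(u-1)\beta(m)$ of the product law.

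An \emph{$m$-block factor} is a sequence $\X_i=F(\xi_i,\dots,\xi_{i+m-1})$, where the $\xi_i$ are i.i.d.\ in a Polish space. It is a function of the Markov chain $(\xi_i,\dots,\xi_{i+m-1})$, for which $\beta(m)=0$.

In the sequel, $\beta$ is any upper bound on $\beta(m)$. A pair of positive integers $(m,r)$ is \emph{admissible} if $m=r=1$ and $\beta=0$, or if $m$ divides $r$, $n\ge2m$ and
\begin{equation}\label{adm}
60\,m\Big(1+\frac L{\log(n/m)}\Big)\le r\le n.
\end{equation}
We then set
\[
k=\lfloor n/r\rfloor,\qquad\rho=r/m,\qquad N=k\rho.
\]
The sample contains $k$ \emph{large blocks}, each made of $\rho$ \emph{small blocks} of length $m$.

\section{Differences of covering indicators}

Let $G$ be a finite path or cycle, whose connected subsets we call arcs. Write $J^{(u)}$ for the set of vertices within distance $u$ of $J$. Let $(S_i)_{i\in G}$ be random subsets of a finite non-empty set $\Omega$, and put
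\[
S_K=\bigcup_{i\in K}S_i,\qquad h(K)=\ind_{\{S_K=\Omega\}},\qquad\nabla_Bh(K)=h(K\cup B)-h(K).
\]
We call the family \emph{$\theta$-local} if $\beta((S_i)_{i\in I},(S_i)_{i\notin I^{(1)}})\le\theta$ whenever $I$ is a union of at most two arcs. Functions of consecutive small blocks form a $7\beta$-local family. Indeed, $I$ and the complement of $I^{(1)}$ consist of at most $2$ and $3$ separated stretches, so the joint law and the two marginals are within $4\beta$, $\beta$ and $2\beta$ of product laws.

Set $p(V)=\max_{j\in V}\max_i\P(j\in S_i)$, with $p(\emptyset)=0$, and $p=p(\Omega)$. Fix an integer $t\ge1$ and put
\[
\ell=2t+1,\qquad\eta=|\Omega|(4p)^t+\ell\theta.
\]
Finally, let $\Piv(K,J)=\{S_K=\Omega,\ S_{K\setminus J}\ne\Omega\}$. This event increases with $J$.

Under independence, one bounds its probability by choosing an element left uncovered outside $J$ and requiring that $J$ cover it. This fails under dependence, since the state outside $J$ may force that element to be covered. The next lemma is the substitute.

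\begin{lemma}\label{explore}
Let the family be $\theta$-local. Let $J$ be the union of one or two arcs $J_s$ whose $\ell$-neighbourhoods are disjoint. Let $K\subseteq G$ and $U=\Omega\setminus S_{K\setminus J^{(\ell)}}$. There are an event $\mathcal N$ with $\P(\mathcal N)\le\eta$ and random variables $F_s\ge0$ such that:
\begin{enumerate}
\item $\ind_{\Piv(K,J)}\le\ind_{\mathcal N}+\sum_sF_s$;
\item $F_s$ is a function of the $S_i$ with $i\notin J\setminus J_s$;
\item for every $[0,1]$-valued function $\Phi$ of $(S_i)_{i\notin J^{(\ell)}}$,
\[
\E[\Phi F_s]\le3|J_s^{(\ell)}|\,\E[\Phi\,p(U)]+3\ell\theta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We reveal the family from the outside towards $J$. For $0\le u\le\ell$, let
\[
I_u=J^{(\ell-u)},\qquad U_u=\Omega\setminus S_{K\setminus I_u}.
\]
The sets $U_u$ decrease from $U_0=U$. Each layer $\partial_u=I_{u-1}\setminus I_u$ has at most four vertices. Since $I_u=I_{u+1}^{(1)}$, the variables outside $I_u$ and those in $I_{u+1}$ can be made independent at cost $\theta$. Let $\pi_u$ be the uniform probability on $U_u$, or zero if $U_u$ is empty. Let $\sigma$ be the first $u\in\{1,\dots,2t\}$ with $|U_u|>|U_{u-1}|/2$, and $\sigma=\infty$ if there is none. Define $\mathcal N=\{\sigma=\infty,\ U_{2t}\ne\emptyset\}$.

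Let $u\le 2t-2$. If $\sigma>u+2$, then
\[
|U_{u+2}|\le|U_{u+1}|-|U_{u+2}|\le|U_u\cap S_{\partial_{u+2}}|.
\]
As $\partial_{u+2}\subseteq I_{u+1}$, decoupling and Jensen's inequality give, for every $x>0$,
\[
\E\big[\ind_{\{\sigma>u+2\}}\min(1,x|U_{u+2}|)\big]\le\E\big[\ind_{\{\sigma>u\}}\min(1,4px|U_u|)\big]+\theta.
\]
Iterating $t$ times from $x=1$ yields $\P(\mathcal N)\le|\Omega|(4p)^t+t\theta\le\eta$.

On $\Piv(K,J)\setminus\mathcal N$, all the $U_u$ are non-empty and $\sigma=u$ for some $u\le2t$. Then $\pi_u\le2\pi_{u-1}$ and $U_u\subseteq S_{\partial_{u+1}}\cup S_{I_{u+1}}$, so that
\[
1\le2\pi_{u-1}(S_{\partial_{u+1}})+\pi_u(S_{I_{u+1}}).
\]
This proves the first assertion with
\[
F_s=\sum_{u=1}^{2t}\Big(2\pi_{u-1}\big(S_{\partial_{u+1}\cap J_s^{(\ell)}}\big)+\ind_{\{\sigma=u\}}\pi_u\big(S_{I_{u+1}\cap J_s^{(\ell)}}\big)\Big).
\]
The second assertion holds because $\sigma$ and the $\pi_u$ only involve variables outside $J$.

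For the third, note that $\Phi\pi_{u-1}$ is determined outside $I_{u-1}$, while $\partial_{u+1}\subseteq I_u$. Likewise, $\Phi\ind_{\{\sigma=u\}}\pi_u$ is determined outside $I_u$. After decoupling, the $u$-th term of $\E[\Phi F_s]$ is therefore at most
\[
2|\partial_{u+1}\cap J_s^{(\ell)}|\,\E[\Phi\,p(U)]+|J_s^{(\ell)}|\,\E[\Phi\ind_{\{\sigma=u\}}p(U)]+3\theta.
\]
The layers are disjoint, and so are the events $\{\sigma=u\}$. Summing over $u$ concludes the proof.
\end{proof}

\begin{lemma}\label{diff}
Let the family be $\theta$-local. Let $B_1,B_2$ be arcs whose $2\ell$-neighbourhoods are disjoint and have at most $R$ vertices each, where $Rp\le1$. Let $K$ be disjoint from $B_1\cup B_2$, and put $V=\Omega\setminus S_{K\setminus(B_1\cup B_2)^{(2\ell)}}$. Then
\begin{align}
\E\,\nabla_{B_1}h(K)&\le C\big(R\,\E[p(V)]+\eta\big),\label{first}\\
\E|\nabla_{B_1}\nabla_{B_2}h(K)|&\le C\big(R^2\,\E[p(V)^2]+\eta\big).\label{second}
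\end{align}
In \eqref{first}, $B_2$ may be empty. If the $S_i$ are independent, both bounds hold with $\ell=0$ and $\eta=0$.
\end{lemma}

\begin{proof}
Bound \eqref{first} is Lemma \ref{explore} applied to $\Piv(K\cup B_1,B_1)$ with $\Phi=1$.

Let $K'=K\cup B_1\cup B_2$, and let $\mathcal E$ be the event that the second difference is non-zero. By monotonicity, on $\mathcal E$ the vector
\[
\big(h(K),h(K\cup B_1),h(K\cup B_2),h(K')\big)
\]
equals $(0,0,0,1)$ or $(0,1,1,1)$, and the second difference is $\pm1$. In particular, $\mathcal E\subseteq\Piv(K',J_1\cup J_2)$ with $J_s=B_s^{(\ell)}$. Lemma \ref{explore}, in which now $U=V$, gives
\[
\P(\mathcal E)\le\eta+\sum_{s=1}^2\E[\min(1,F_s)\ind_{\mathcal E}].
\]
We also have $\mathcal E\subseteq\Piv(K',B_2)\cup\Piv(K\cup B_2,B_2)$, and $\Phi=\min(1,F_1)$ is determined outside $B_2^{(\ell)}$. Apply Lemma \ref{explore} to these two events, with the single arc $B_2$. In both cases $U\subseteq V$, so
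\[
\E[\Phi\ind_{\mathcal E}]\le8\eta+6\,\E[F_1\,Rp(V)].
\]
The third assertion for $F_1$, with weight $Rp(V)\in[0,1]$, bounds the last expectation by $3R^2\E[p(V)^2]+3\eta$. The term $s=2$ is symmetric.

In the independent case, condition on $V\ne\emptyset$ and fix $j_0\in V$. The first difference vanishes unless $j_0\in S_{B_1}$. On $\mathcal E$, either $j_0\in S_{B_1}\cap S_{B_2}$, or $j_0\in S_{B_1}$ and the first element of $V\setminus S_{B_1}$ lies in $S_{B_2}$, or the same holds with the arcs exchanged. Each possibility has conditional probability at most $R^2p(V)^2$.
\end{proof}

We will use Lemma \ref{diff} for arcs made of one or two large blocks and separated by at least one large block. Under \eqref{adm}, take $t=\lfloor(\rho-4)/8\rfloor$ and $R=3\rho$. Then $4\ell\le\rho$, so the conditions on the neighbourhoods hold. Suppose that $k$ exceeds a large absolute constant and that
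\begin{equation}\label{regime}
|\Omega|\le e^L,\qquad p\le C\sqrt k/N,\qquad\theta\le16\beta.
\end{equation}
Then $Rp\le1$ and $4p\le N^{-1/3}$. Since $N^2\ge 2N\ge n/m$, condition \eqref{adm} gives $t\ge6+3L/\log N$. Therefore
\begin{equation}\label{eta}
\eta\le N^{-2}+4\rho\beta.
\end{equation}
If $m=r=1$ and $\beta=0$, we use the independent case of the lemma, and \eqref{eta} is trivial.

\section{Approximation of maxima}

\subsection{The case of a max-stable target}

The signed measure
\[
\hat\mu(B)=k\big(\P(\M_{2r}\in B)-\P(\M_r\in B)\big)
\]
plays the role of the intensity of clusters. We compare it with an exponent measure $\mu$ through
\[
\delta(\mu)=\sup\frac{|\hat\mu(A_V)-\mu(A_V)|+\P(\M_r\in A_V)}{(1+\lambda_V/L)^2},
\]
where the supremum is over all $\bm a,\bm b$ and $V\ne\emptyset$ with $\lambda_V\le\sqrt k$. The second term of the numerator asks that these sets be rare for a block. Any normalization of the maximum is understood to be included in the $\X_i$.

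\begin{theorem}\label{main}
Let $(\X_i)$ be a stationary sequence in $\R_+^d$, let $(m,r)$ be admissible and let $\mu$ be a homogeneous exponent measure. Then
\[
\dR(\M_n,\Z_\mu)\le C\Big(\delta(\mu)+\frac rnL^2+\frac nm\beta\Big).
\]
The same bound holds without homogeneity if every exceedance set $A$ satisfies
\begin{equation}\label{dom}
\mu(A)\le N\big(\P(\M_m\in A)+3\beta\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $\Delta=\delta(\mu)+L^2/k+N\beta$. By \eqref{reduce}, it suffices to show that
\[
|\P(\M_n\in A_\Omega)-\P(\Z_\mu\in A_\Omega)|\le C\Delta.
\]
We may assume that $\Delta$ is below a small absolute constant, so that $k$ is large. Set
\[
\Lambda=L\Delta^{-1/4}\le\Delta^{1/4}\sqrt k,\qquad p_j=\P(\M_m\in A_j).
\]

1. \emph{Marginal rates.} Suppose that $\lambda_j\le\Lambda$. The definition of $\delta(\mu)$ gives
\[
|\hat\mu(A_j)-\lambda_j|+\P(\M_r\in A_j)\le4\sqrt\Delta\le1/2.
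\]
Now $\hat\mu(A_j)/k$ is the probability that the second large block visits $A_j$ and the first does not. It is at most $\rho p_j$. Keeping every other small block of the second large block, we see that it is at least $\frac12(1-e^{-\rho p_j/3})-\rho\beta$. When $\rho=1$, this last bound follows directly from independence. Since $\Lambda/k$ is small and $N\beta\le1$, we obtain
\begin{equation}\label{rates}
\lambda_j-1\le Np_j\le C(\lambda_j+1).
\end{equation}

If $\lambda_j>\Lambda$, then $Np_j\ge\Lambda-1$. Under \eqref{dom} this is immediate. If $\mu$ is homogeneous, apply \eqref{rates} to the exceedance set $sA_j\subseteq A_j$ of measure $\Lambda$. By decoupling the odd small blocks, the probability that $\M_n\notin A_j$ for some such $j$ is at most
\[
e^{L-(\Lambda-1)/2}+N\beta\le C\Delta.
\]
The same bound holds for $\Z_\mu$. We can thus delete these indices and assume that $\lambda_j\le\Lambda$ for all $j\in\Omega$, with $\Omega\ne\emptyset$.

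2. \emph{The hybrid family.} For $1\le i\le(k+1)\rho$, let $S_i$ be the set of $j\in\Omega$ such that the $i$-th small block visits $A_j$. Continue this path with $N$ independent copies of $\{j\in\Omega:\Z_{\mu/N}\in A_j\}$, independent of the sample. Group the vertices into large blocks, denoted in order by $T_1,\dots,T_{k+1},P_1,\dots,P_k$. The family is $7\beta$-local, and \eqref{rates} gives
\[
p(V)\le C(\lambda_V+1)/N.
\]
Hence \eqref{regime} holds.

Let $K$ be any index set containing at least $k-5$ large blocks, and let $V=\Omega\setminus S_K$. At least $N/4$ vertices of $K$ have the same parity, and they can be made independent at cost $N\beta$. Each misses $j$ with probability at most $e^{-(\lambda_j-1)/N}$. Thus $\P(\lambda_V>x)\le e^{L-(x-1)/4}+N\beta$ for $x\ge1$, and
\begin{equation}\label{moment}
\E[\lambda_V^2]\le CL^2+\Lambda^2N\beta\le CL^2.
\end{equation}
Every uncovered set used below is of this form. By Lemma \ref{diff}, \eqref{eta} and \eqref{moment}, each first difference below has mean at most $C\Delta$, and each second difference has mean absolute value at most
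\[
C\big(L^2/k^2+\rho\beta\big)\le C\Delta/k.
\]

3. \emph{Interpolation.} For $0\le v\le k$, put
\[
\Pi_v=\E\big[Q_{1-v/k}\ind_{A_\Omega}(\M_{vr})\big]=\E\,h(T_1\cup\dots\cup T_v\cup P_{v+1}\cup\dots\cup P_k),
\]
where $\M_0=\bm0$. Then $\Pi_0=\P(\Z_\mu\in A_\Omega)$. Bound \eqref{first} for $T_{k+1}$ gives $|\P(\M_n\in A_\Omega)-\Pi_k|\le C\Delta$. The same bound for $T_1$ and $P_1$ gives $|\Pi_1-\Pi_0|\le C\Delta$.

Let $2\le v\le k$, with the convention that $T_0=\emptyset$, and set
\[
K=\bigcup_{1\le u\le v-3}T_u\ \cup\bigcup_{v<u\le k}P_u,\qquad V=\Omega\setminus S_K.
\]
We have
\[
\Pi_v-\Pi_{v-1}=\E\nabla_{T_v}h(K\cup T_{v-2}\cup T_{v-1})-\E\nabla_{P_v}h(K\cup T_{v-2}\cup T_{v-1}).
\]
Delete $T_{v-2}$ from the first term and $T_{v-2}\cup T_{v-1}$ from the second. Each deletion produces a second difference along separated arcs, and so costs at most $C\Delta/k$.

The variables in $T_{v-1}\cup T_v$ can now be made independent of $V$ at cost $\beta$. By stationarity and Lemma \ref{poisson},
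\begin{align*}
\big|\E\nabla_{T_v}h(K\cup T_{v-1})-k^{-1}\E[\hat\mu(A_V)\ind_{\{V\ne\emptyset\}}]\big|&\le\beta,\\
\big|\E\nabla_{P_v}h(K)-k^{-1}\E[\mu(A_V)\ind_{\{V\ne\emptyset\}}]\big|&\le k^{-2}\E[\lambda_V^2].
\end{align*}
The two main terms differ by at most $k^{-1}\delta(\mu)\E[(1+\lambda_V/L)^2]$. With \eqref{moment}, we get $|\Pi_v-\Pi_{v-1}|\le C\Delta/k$. It remains to sum over $v$.
\end{proof}

\subsection{The case of Markov chains}

Let $(Y_i)$ be a stationary Markov chain on a Polish space, and let $\X_i=f(Y_i)$ for a measurable $f$ with values in $\R_+^d$. Here $\beta$ is the coefficient $\beta(m)$ of the chain. Let $\Gamma(x,y;\cdot)$ be a regular conditional law of $(Y_1,\dots,Y_{2r-1})$ given $(Y_0,Y_{2r})=(x,y)$.

Define a random \emph{loop} $(\tilde Y_i)$, indexed modulo $4r$, as follows. Draw $\tilde Y_0$ and $\tilde Y_{2r}$ independently from the stationary law. Then fill in the two halves independently, using $\Gamma(\tilde Y_0,\tilde Y_{2r};\cdot)$ and $\Gamma(\tilde Y_{2r},\tilde Y_0;\cdot)$. On $\R_+^d\setminus\{\bm0\}$, set
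\[
\mu^\circ=\frac k4\,\P\Big(\bigoplus_{i=1}^{4r}f(\tilde Y_i)\in\cdot\Big).
\]
We use loops because, unlike blocks, they have no ends at which clusters are cut.

\begin{theorem}\label{loop}
For every such chain, every $f$ and every admissible pair $(m,r)$,
\[
\dR(\M_n,\Z_{\mu^\circ})\le C\Big(\frac rnL^2+\frac nm\beta\Big).
\]
\end{theorem}

\begin{proof}
We may assume that $L^2/k+N\beta$ is small.

1. \emph{Local law of the loop.} We claim that after deleting any one small block, the rest of the loop, read in cyclic order, is within $3\beta$ in total variation of a stretch of the chain.

By symmetry, let the deleted block be $\{u+1,\dots,u+m\}$ with $2r\le u\le4r-m$. The second half of the loop, endpoints included, is within $\beta$ of a stretch of the chain. Hence the pair formed by $(\tilde Y_{u+m},\dots,\tilde Y_{4r})$ and $(\tilde Y_{2r},\dots,\tilde Y_u)$ is within $2\beta$ of a pair of independent stretches. It is therefore within $3\beta$ of the pair formed by $(Y_{u+m-4r},\dots,Y_0)$ and $(Y_{2r},\dots,Y_u)$. For the loop and, by the Markov property, for the chain, the states at times $1,\dots,2r-1$ are obtained from this pair by the same kernel $\Gamma$. This proves the claim.

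A union bound over the small blocks now gives \eqref{dom} for $\mu^\circ$. Moreover, functions of the small blocks of the loop form a $16\beta$-local family. To see this, delete a vertex of $I^{(1)}\setminus I$ and compare the joint law and both marginals with those of the chain. This adds $9\beta$ to the constant $7\beta$.

2. \emph{The bound on $\delta(\mu^\circ)$.} Fix $V\ne\emptyset$ with $\lambda_V\le\sqrt k$. For $j\in V$, the claim gives
\[
\P(\M_r\in A_V)\le\P(\M_r\in A_j)\le4\lambda_V/k+3\beta.
\]
Decoupling every other small block gives $\P(\M_r\in A_j)\ge1-e^{-\rho p_j/2}-\rho\beta$, where $p_j=\P(\M_m\in A_j)$. Hence $p_j+3\beta\le C(\lambda_V+1)/N$.

Take $\Omega=V$, and let $S_i$ record the sets $A_j$ visited by the $i$-th small block of the loop. Then \eqref{regime} holds. By Lemma \ref{diff}, a second difference along two opposite large blocks has mean absolute value at most
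\[
\varepsilon=C\big((\lambda_V+1)^2/k^2+\rho\beta\big).
\]
Number the large blocks $1,2,3,4$. Write $g_{12}$ for the probability that blocks $1$ and $2$ together cover $V$, and similarly for other sets of blocks. Up to $\varepsilon$ in each relation,
\begin{align*}
g_{1234}&\approx g_{123}+g_{341}-g_{13},& g_{13}&\approx g_1+g_3,\\
g_{123}&\approx g_{12}+g_{23}-g_2,& g_{341}&\approx g_{34}+g_{41}-g_4.
\end{align*}
By the claim, the terms for two adjacent blocks are within $3\beta$ of $\P(\M_{2r}\in A_V)$, and those for one block are within $3\beta$ of $\P(\M_r\in A_V)$. Since $\mu^\circ(A_V)=kg_{1234}/4$, we obtain
\[
|\mu^\circ(A_V)-\hat\mu(A_V)|\le C\big((\lambda_V+1)^2/k+N\beta\big).
\]
Thus $\delta(\mu^\circ)\le C(L^2/k+N\beta)$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
If the coefficients of the chain decay geometrically, take $m$ of order $\log n$. The error is then $O(L^2\log(dn)/n)$, with a constant that depends only on the mixing constants. It tends to zero when $\log d=o(n^{1/3})$.
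\end{remark}

\subsection{Optimality}

\begin{theorem}\label{lower}
Let $d\ge2$ and $n\ge4m$.
\begin{enumerate}
\item There is an $m$-block factor in $\{0,1\}^d$ such that every max-infinitely divisible $\Z$ satisfies $\dR(\M_n,\Z)\ge c\min(1,mL^2/n)$.
\item If $m\ge2$ and $L^4\le n/m$, there is one such that every max-infinitely divisible $\Z$ satisfies
\[
\dR(\M_n,\Z)\ge c\,\frac mnL^2\Big(1+\frac L{\log n}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We construct red and blue coordinates, and set any others to zero. Let $O_1$ (respectively $O_2$) be the rectangle on which all red (respectively blue) coordinates are positive. Since $\Z$ is associated,
\begin{equation}\label{assoc}
3\dR(\M_n,\Z)\ge\P(\M_n\in O_1)\P(\M_n\in O_2)-\P(\M_n\in O_1\cap O_2).
\end{equation}
Put
\[
L_0=\min\big(L,\sqrt{n/m}\big),\quad q=\frac{L_0^2}{100n},\quad D=\lfloor e^{L_0/100}\rfloor,\quad\psi(x)=\Big(1-\frac xD\Big)^D.
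\]
Then $2D\le d$ and $De^{-nq/L_0}\in[1/2,1]$.

Each time is marked blue with probability $q$, and red with a probability $q'\in[q,2q]$ chosen below. Each mark \emph{selects} each $a\in\{1,\dots,D\}$ with probability $1-e^{-1/L_0}$. All these choices are independent. A red time $i$ is \emph{blocked} if $[i,i+w)$ contains a blue time, where $w$ is also chosen below. Let $R$, $B$ and $H$ be the numbers of red, blue and blocked red times in $[1,n]$.

There are $D$ blue coordinates. The $a$-th one equals $1$ at time $i$ if a blue mark at $i$ selects $a$. Given the colours, $\M_n\in O_2$ has probability
\[
g=\psi(x'),\qquad x'=De^{-B/L_0}.
\]
The red coordinates will be designed so that the corresponding probability for $O_1$ is
\[
f=\psi(x),\qquad x=De^{-R/L_0}\chi(H),
\]
for an increasing function $\chi$. Call the colours \emph{typical for $f$} if $x\in[1/C,C]$ and $\chi(H+1)\ge(1+c/L_0)\chi(H)$. Call them \emph{typical for $g$} if $x'\in[1/C,C]$. For a suitable $C$, the latter event has probability at least $0.99$ by Chebyshev's inequality.

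1. \emph{First construction.} Take $w=m$ and $q'=q(1-q)^{-m}$. The $a$-th red coordinate equals $1$ at time $i$ if an unblocked red mark at $i$ selects $a$. Then $\chi(H)=e^{H/L_0}$. The variable $R-H$ has mean $nq$ and variance at most $nq+8nmq^2\le L_0^2$. So the colours are typical for $f$ with probability at least $0.99$.

2. \emph{Second construction.} Here $L_0=L$. We may assume that $n$ is large and that $L\ge100\log n$, since otherwise the first assertion implies the second. Take
\[
q'=q,\qquad s=m-1,\qquad t=\Big\lfloor\frac L{100\log n}\Big\rfloor,\qquad w=ts.
\]
Red times $i>n-(t-1)s$ are called \emph{late} and are also counted as blocked. Give each time an independent name $\zeta_i$, uniform in $\{1,\dots,n^4\}$. The red coordinates are indexed by pairs $(a,\bm z)$, where $\bm z=(z_1,\dots,z_t)$ is a list of names. In total there are $D(1+n^{4t})\le2e^{L/20}\le d$ coordinates. Coordinate $(a,\bm z)$ equals $1$ at time $i$ in either of two cases:
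\begin{itemize}
\item a red mark at $i$ selects $a$, and $\zeta_i\ne z_1$;
\item $[i,i+s)$ contains no blue time and, for some $u$, we have $\zeta_i=z_u$ and either $u=t$ or $\zeta_{i+s}\ne z_{u+1}$.
\end{itemize}
This is an $m$-block factor. The list $\bm z$ acts as a certificate, checked one link at a time, that a red time is blocked.

Outside an event of probability at most $2n^{-2}$, the names $\zeta_1,\dots,\zeta_{2n}$ are distinct. We claim that then some coordinate $(a,\bm z)$ of $\M_n$ vanishes if and only if either no red mark in $[1,n]$ selects $a$, or exactly one does and it is blocked.

Suppose that $(a,\bm z)$ vanishes. By the first rule, at most one red time $i$ selects $a$, and its name is $z_1$. If it is unblocked, the second rule forces $\zeta_{i+(u-1)s}=z_u$ for all $u\le t$. It then produces a $1$ at time $i+(t-1)s\le n$, which is a contradiction. Conversely, if no red mark selects $a$, use a list of names absent from $[1,n]$. If a single blocked time $i$ does, choose $u\le t$ such that $[i+(u-1)s,i+us)$ contains a blue time, or $u=t$ if $i$ is late. The list $z_v=\zeta_{i+(\min(u,v)-1)s}$ triggers neither rule in $[1,n]$. This proves the claim.

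Thus $\chi(H)=1+H(e^{1/L}-1)$ when the names are distinct. Also $\E H\le(nq+1)wq\le L$, because $w\le mL/100$ and $L^4\le n/m$. By Markov's inequality for $H$ and Chebyshev's inequality for $R$, the colours are typical for $f$ with probability at least $0.99$.

3. \emph{The covariance.} In both constructions $w\le n/4$ and $wq\le1/100$. The selections of red and blue marks are independent. So the right side of \eqref{assoc} equals $-\mathrm{Cov}(f,g)$, up to an error $4n^{-2}$ in the second construction. It suffices to prove that $-\mathrm{Cov}(f,g)\ge cwq$.

We first note that, if $1/C\le y\le C$ and $(1+c/L_0)y\le y'\le D$, then
\begin{equation}\label{slope}
\psi(y)-\psi(y')\ge c'/L_0,
\end{equation}
where $c'>0$ depends only on $c$ and $C$. Indeed, if $D\ge4C$, then $|\psi'|\ge e^{-4C}$ on $[0,2C]$. Otherwise $D$ and $L_0$ are bounded, and $\psi(y)-\psi(y')\ge((y'-y)/D)^D$.

Given the red times, $f$ decreases and $g$ increases with the blue configuration $\omega$. Moreover, $g$ does not depend on the red times. Let $\partial_i$ be the difference obtained by switching the blue mark at $i$. The Doob martingale decomposition in the blue marks gives
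\[
-\mathrm{Cov}(f,g)=q(1-q)\sum_{i=1}^n\E\big[|\partial_if(\omega)|\,|\partial_ig(\omega^i)|\big],
\]
where $\omega^i$ agrees with $\omega$ before $i$ and is resampled from $i$ on.

Let $w\le i\le n-w$. Consider the event that the window $(i-w,i+w)$ contains no blue time of $\omega$ or $\omega^i$, and exactly one red time, which is at most $i$. This event has probability at least $wq/2$. Conditionally on it, erasing that red mark gives the law of the colours conditioned on an empty window. The window is empty with probability at least $0.9$. Hence, with conditional probability at least $1/2$, the erased configuration is typical for $f$ and $\omega^i$ is typical for $g$.

Switching on the blue mark at $i$ blocks the red time in the window and affects no other red time. It thus raises $H$ by one, and it also raises $B$ by one. By \eqref{slope}, both differences are then at least $c/L_0$. There are at least $n/2$ values of $i$, so $-\mathrm{Cov}(f,g)\ge c\,nq\cdot wq/L_0^2\ge cwq$.
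\end{proof}

\begin{corollary}\label{sharp}
Let $d\ge2$ and $n\ge4m$. Let $\mathcal D(n,d,m)$ be the supremum, over $m$-block factors in $\R_+^d$, of the infimum of $\dR(\M_n,\Z)$ over max-infinitely divisible $\Z$. Up to absolute constants,
\[
\mathcal D(n,d,1)\asymp\min\Big(1,\frac{\log^2d}n\Big).
\]
If $2\le m\le\sqrt n$ and $\log^4(ed)\le n/m$, then
\[
\mathcal D(n,d,m)\asymp\frac mn\log^2d\,\Big(1+\frac{\log d}{\log n}\Big).
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{lower} with Theorem \ref{loop}, applied with the smallest admissible $r$. If there is no admissible $r$, the upper bound is trivial.
\end{proof}

\begin{remark}
We do not know whether the factor $1+\log d/\log n$ is necessary in full when $L^4$ is much larger than $n/m$. Nor do we know whether the rate of Theorem \ref{loop} can be attained without the Markov assumption.
\end{remark}

\section{Applications}

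\subsection{Positive stable moving averages}

Let $0<\alpha<1$, and let $\gamma$ be a homogeneous exponent measure of index $\alpha$ on $(\R_+^d)^m$. Let $(\bm W_{i,0},\dots,\bm W_{i,m-1})$, for integer $i$, be independent copies of the sum of the points of a Poisson process with intensity $\gamma$. This sum is the LePage series of a positive $\alpha$-stable vector. Set
\[
\X_i=\sum_{s=0}^{m-1}\bm W_{i-s,s}.
\]
This includes moving averages of i.i.d.\ positive strictly stable vectors with non-negative matrix coefficients. Let $\mu$ be the image of $\gamma$ under $(\bm y_0,\dots,\bm y_{m-1})\mapsto\bm y_0\oplus\dots\oplus\bm y_{m-1}$.

\begin{corollary}
For every $d$, every $\gamma$ and every $n\ge2m$,
\[
\dR(n^{-1/\alpha}\M_n,\Z_\mu)\le\frac C{(1-\alpha)^2}\,\frac mnL^2\Big(1+\frac L{\log(n/m)}\Big).
\]
If $m=1$, the last factor can be omitted.
\end{corollary}

\begin{proof}
Here $\beta(m)=0$. Take the smallest admissible $r$; if there is none, the bound is trivial. By Theorem \ref{main}, it suffices to show that $\delta(\mu)\le C(1-\alpha)^{-2}L^2/k$ for the normalized sequence.

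Fix $V\ne\emptyset$ and $u\in\{r,2r\}$. The vector $\Sigma=n^{-1/\alpha}(\X_1,\dots,\X_u)$ is the sum of a Poisson process on $(\R_+^d)^u$. Its intensity $\kappa_u$ is homogeneous, and is the sum of $u+m-1$ copies of $\gamma/n$, shifted in time and truncated to $[1,u]$. Define the seminorms
\[
\|x\|_0=\max_{i,l}|x_i^l|/b^l,\qquad\|x\|_j=\max_i|x_i^j|/a^j,
\]
and let $\phi=\min_{j\in V}\|\cdot\|_j$. Then $n^{-1/\alpha}\M_u\in A_V$ if and only if $\phi(\Sigma)>1$. For $j\in V$, we have $\kappa_u(\|\cdot\|_j>1)\le\varepsilon:=3\lambda_V/k$. The copies that are actually truncated contribute equally for both values of $u$, so
\begin{equation}\label{shift}
\kappa_{2r}(\phi>1)-\kappa_r(\phi>1)=\frac rn\,\mu(A_V).
\end{equation}
We claim that
\begin{equation}\label{jump}
|\P(\phi(\Sigma)>1)-\kappa_u(\phi>1)|\le C(1-\alpha)^{-2}\varepsilon^2.
\end{equation}
Together with $|1-kr/n|\le1/k$, relations \eqref{shift} and \eqref{jump} give the required bound on $\delta(\mu)$.

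The lower bound in \eqref{jump} holds because one point with $\phi>1$ forces $\phi(\Sigma)>1$. For the upper bound, fix $j_0\in V$ and suppose that $\phi(\Sigma)>1$. If all points satisfy $\|x\|_{j_0}\le1/2$, then the sum of $\|x\|_{j_0}\|x'\|_{j_0}$ over ordered pairs of distinct points exceeds $1/2$. By the Mecke formula, this has probability at most $2\varepsilon^2/(1-\alpha)^2$.

Otherwise some point $x$ has $\|x\|_{j_0}>1/2$. If $j(x)$ attains the minimum defining $\phi(x)$, then
\[
\phi(x)+\sum_{x'\ne x}\|x'\|_{j(x)}>1.
\]
Let $\xi$ be the sum of a Poisson process on $(0,\infty)$ whose intensity has tail $\varepsilon z^{-\alpha}$. By the Mecke formula and stochastic domination, this second case has probability at most
\[
\E\,\kappa_u\big(\|\cdot\|_{j_0}>1/2,\ \phi>1-\xi\big)\le\kappa_u(\phi>1)+4\varepsilon\,\E\min(1,\xi).
\]
Here we used homogeneity and $(1-\xi)^{-\alpha}\le1+2\xi$ when $\xi\le1/2$, and the bound $2\varepsilon$ when $\xi>1/2$. Finally, $\E\min(1,\xi)\le\varepsilon/(1-\alpha)$ by subadditivity. This proves \eqref{jump}.
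\end{proof}

\subsection{Cover times}

Let $(Y_i)$ and $\beta$ be as in Theorem \ref{loop}, and let $B_1,\dots,B_d$ be measurable sets of states. Let $\tau$ be the first $n$ such that $Y_1,\dots,Y_n$ has visited all of them. Let independent loops of length $4r$ arrive according to a Poisson process of rate $1/(4r)$, and let $E_j$ be the arrival time of the first loop that meets $B_j$. The vector $(E_j)$ has a Marshall--Olkin law, so $(1/E_j)$ is max-stable.

\begin{corollary}
If $(m,r)$ is admissible and $r$ divides $n$, then
\[
\Big|\P(\tau\le n)-\P\big(\max_{j\le d}E_j\le n\big)\Big|\le C\Big(\frac rnL^2+\frac nm\beta\Big).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{loop} to $f=(\ind_{B_1},\dots,\ind_{B_d})$ and the rectangle $(0,\infty)^d$. The maxima of $f$ over the loops that arrive by time $n$ form, away from the origin, a Poisson process with intensity $\mu^\circ$.
\end{proof}

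The chain need not be reversible, and the union of the $B_j$ may be the whole state space.

\end{document}
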